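\documentclass[aps,onecolumn]{revtex4-1}

\usepackage{bm,amsmath,amssymb,amsthm}

\newcommand{\capa}{\mathcal{C}}
\newcommand{\aver}[1]{\left\langle#1\right\rangle}
\newcommand{\ind}[1]{\mathbf 1\!\left[#1\right]}
\newcommand{\T}{{\sf T}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimality of small-amplitude signals is undecidable for Gaussian channels with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the information capacity per unit peak power, in the limit of vanishing amplitude, of the discrete-time channel with additive stationary Gaussian noise of rational spectrum. We prove that no algorithm can decide, from the integer coefficients of the spectrum, whether this capacity exceeds $1/2$, or whether a given square wave is an optimal stimulus. This holds within a single one-parameter family of spectra of bounded (very large) order, arbitrarily close to white noise. Consequently the capacity has no finite expression in terms of algebraic operations, exponentials, logarithms and finite-dimensional optimization, although it can be approximated to any accuracy. For autoregressive noise, with the order as part of the input, the comparison with $1/2$ is PSPACE-complete. The undecidability carries over to a threshold neuron with white noise and a linear input filter of finite order.
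\end{abstract}

\maketitle

How much information a noisy element conveys about a weak stimulus, and which stimulus conveys the most, are basic questions in sensory coding \cite{barlow,rieke} and in communication at low signal-to-noise ratio \cite{verdu}. For smooth memoryless channels both are answered by the Fisher information \cite{verdu,prelov}. Kostal and Lansky \cite{kl,kostal} extended this approach to channels with memory. On a fixed time window the mutual information is, to leading order, half the trace of the product of the Fisher matrix and the stimulus covariance. It remains to maximize this trace over long stimuli of bounded amplitude. For Gaussian channels with a finite impulse response, Soriaga, Pfister and Siegel \cite{soriaga} reduced the maximization to finding the best cycle in a finite graph (see also \cite{pfister}). If only the average power is bounded, water-filling gives the answer for colored noise as well \cite{cover}. One would therefore expect a formula, or at least a finite procedure, whenever the memory is produced by a linear system of finite order.

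In this paper we show that there is no such procedure. For additive Gaussian noise whose spectrum is a ratio of trigonometric polynomials with integer coefficients, it is undecidable whether the small-amplitude capacity per peak power exceeds $1/2$ (Theorem~\ref{th:main}). The order of the noise can be bounded once and for all, and its correlations can be arbitrarily weak. The result concerns exact comparison, since numerical approximation is always possible. We also determine the complexity of the finite-memory problem of \cite{soriaga} (Theorem~\ref{th:finite}). Finally, we apply the main theorem to a McCulloch-Pitts neuron with a filtered input.

The closest earlier result on channels is that of Elkouss and P\'erez-Garc\'\i a \cite{elkouss}, who proved that capacity is uncomputable for channels controlled by a probabilistic automaton, which need not forget its state. Our channel is scalar, linear and Gaussian, and it forgets exponentially fast. Undecidability is also known for tilings of the plane \cite{berger}, for some classical many-body models \cite{kanter}, for quantum spin chains \cite{bausch} and for switched linear systems \cite{blondel}. From \cite{bausch} we borrow the idea of letting markers choose the size of a workspace, with an energy bonus that decays rapidly with that size. The PSPACE-hardness of periodic optimization problems with large unit cells goes back to Orlin \cite{orlin}. The difficulty in our setting is that there is only one binary variable per time step, and that the only available interaction is a translation-invariant pair coupling obeying a linear recurrence. We encode a finite automaton in small displacements of the edges of a square wave, and we use exponentially decaying couplings to compare unbounded distances.

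We work in discrete time, without feedback, and measure information in nats. The response to the stimulus $\bm\Theta=(\Theta_1,\dots,\Theta_n)^\T$ is
\begin{equation}
R_i=\Theta_i+X_i,\qquad |\Theta_i|\le\Delta,
\label{eq:channel}
\end{equation}
where $X$ is a centered stationary Gaussian sequence independent of $\bm\Theta$. Its spectral density $S(\omega)$ is a ratio of two polynomials in $\cos\omega$, both positive for all real $\omega$. White noise of unit variance has $S\equiv1$. On the whole time axis the Fisher matrix is $[\mathbf J]_{ik}=J_{i-k}$, where
\begin{equation}
J_k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos k\omega}{S(\omega)}\,d\omega
\end{equation}
decays exponentially. The capacity and the capacity per vanishing peak power are
\begin{equation}
\capa(\Delta)=\limsup_{n\to\infty}\frac1n\sup I(\bm\Theta;\mathbf R),
\qquad
\bar\capa=\lim_{\Delta\to0}\frac{\capa(\Delta)}{\Delta^2},
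\label{eq:capa}
\end{equation}
with the supremum taken over all stimulus distributions on $[-\Delta,\Delta]^n$.

By a \emph{pattern} we mean a periodic sequence $x_t\in\{-1,1\}$, $t\in\mathbb Z$. An overline denotes the average over $t$, and angular brackets denote expectation. Put
\begin{equation}
\gamma=\sup_x\sum_{k\in\mathbb Z}J_k\,\overline{x_tx_{t+k}},
\label{eq:gamma}
\end{equation}
and call a pattern \emph{optimal} if it attains the supremum. Thus $-\gamma$ is the ground-state energy per site of an Ising chain.

Let $\Gamma_m$ be the maximum of $\mathbf x^\T\mathbf J\mathbf x$ over $\mathbf x\in\{-1,1\}^m$, with $\mathbf x$ extended by zeros. A cut between two neighboring times severs couplings of total modulus $\kappa=2\sum_{k\ge1}k|J_k|$. Repeating the best block periodically gives $m\gamma\ge\Gamma_m-\kappa$, and cutting any pattern into blocks gives $m\gamma\le\Gamma_m+\kappa$. Hence
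\begin{equation}
|\gamma-\Gamma_m/m|\le\kappa/m.
\label{eq:approx}
\end{equation}
In particular, no stationary random sequence of signs has $\sum_kJ_k\aver{x_0x_k}>\gamma$. The following lemma is the long-time form of the trace formula of \cite{kl}. For finite memory it is due to \cite{soriaga}.

\begin{lemma}\label{lem:capa}
For the channel (\ref{eq:channel}), $\bar\capa=\gamma/2$.
\end{lemma}

\begin{proof}
For a finitely supported $\bm\theta$,
\begin{equation}
\bm\theta^\T\mathbf J\bm\theta=\sup_{\mathbf y}\frac{(\mathbf y^\T\bm\theta)^2}{\var(\mathbf y^\T\mathbf X)},
\label{eq:dual}
\end{equation}
where $\mathbf y\ne0$ ranges over finitely supported sequences. Restricting the support to $1,\dots,n$ gives $\bm\theta^\T\mathbf C_{\mathbf X}^{-1}\bm\theta$ instead, with $\mathbf C_{\mathbf X}$ the $n\times n$ noise covariance. The mutual information is at most the mean relative entropy of the conditional response distribution with respect to pure noise. Since a convex function on a cube is maximal at a vertex,
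\[
I(\bm\Theta;\mathbf R)\le\tfrac12\aver{\bm\Theta^\T\mathbf C_{\mathbf X}^{-1}\bm\Theta}
\le\tfrac12\aver{\bm\Theta^\T\mathbf J\bm\Theta}\le\tfrac12\Delta^2\Gamma_n.
\]
Thus $\capa(\Delta)\le\gamma\Delta^2/2$.

Conversely, fix $\mathbf x$ attaining $\Gamma_m$ and send consecutive blocks $\Delta\xi_b\mathbf x$ with independent equiprobable signs $\xi_b$. Independence gives $I(\bm\Theta;\mathbf R)\ge\sum_bI(\xi_b;\mathbf R)$. By the Pinsker and Cauchy-Schwarz inequalities, any statistic $Z$ of the response satisfies
\begin{equation}
I(\xi_b;\mathbf R)\ge\tfrac12\aver{\aver{\xi_b|\mathbf R}^2}\ge\frac{\aver{\xi_bZ}^2}{2\aver{Z^2}}.
\label{eq:pinsker}
\end{equation}
Take $Z=\mathbf y^\T\mathbf R$, with a fixed $\mathbf y$ translated to block $b$. This statistic is available for all but a bounded number of blocks. We have $\aver{\xi_bZ}=\Delta\,\mathbf y^\T\mathbf x$ and $\aver{Z^2}=\var(\mathbf y^\T\mathbf X)+O(\Delta^2)$, uniformly in $b$ and $n$. Let $n\to\infty$, then $\Delta\to0$, and optimize over $\mathbf y$ by Eq.~(\ref{eq:dual}). This gives $\liminf\capa(\Delta)/\Delta^2\ge\Gamma_m/(2m)$, which tends to $\gamma/2$.
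\end{proof}

If every correlation in Eq.~(\ref{eq:gamma}) could be set to $\sgn J_k$, we would obtain the expression $\frac12\sum_k|J_k|$ used in \cite{kl}. In general this is only an upper bound. For example, no pattern has correlation $-1$ at both lag one and lag two. We now show, in two steps, that such conflicts between lags can express an arbitrary computation.

The first step replaces the two stimulus values by an arbitrary finite alphabet. Let $\mathcal G$ be a finite directed graph. To a path $v_0,\dots,v_m$, in which vertices may repeat, we assign the energy
\begin{equation}
E=\sum_{0\le i<k\le m}\varphi_{v_iv_k}(k-i).
\end{equation}
We assume that for some positive integer $B$ and all vertices $u,v$,
\begin{equation}
\varphi_{uu}\equiv0,\qquad \sum_{j\ge1}j\,|\varphi_{uv}(j)|\le B.
\label{eq:pot}
\end{equation}
The \emph{mean energy} of a closed path is the energy per site of its periodic repetition.

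We first attach to each vertex a \emph{phase} in $\mathbb Z_4$, which advances by one along every edge and is ignored by the potentials. This changes neither the set of path energies nor the set of mean energies. Number the resulting vertices $1,\dots,V$ and put
\begin{equation}
y_v=\sum_{p=1}^4v^p(5V^4)^{p-1},\qquad Y=y_V,\qquad \ell=20Y.
\end{equation}
The digits of $y_{v_1}+\dots+y_{v_4}$ in base $5V^4$ are the first four power sums of $v_1,\dots,v_4$. By Newton's identities, a sum of four of the $y_v$ therefore determines its summands up to order. The same follows for sums of two or three, and a nonzero difference $y_v-y_u$ determines the pair $(u,v)$. (This is the usual device of a Sidon set.)

For $j=1,2,3$, let $\Lambda_j$ consist of $0$ and of all $y_v-y_u$ such that a path of $j$ edges leads from $u$ to $v$. Its elements have modulus less than $Y$. Because of the phases,
\begin{equation}
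\Lambda_1\cap\Lambda_2=\{0\}.
\label{eq:disjoint}
\end{equation}

For a pattern $x$ put $w_t=(x_{t+1}-x_t)/2$, and call $t$ a \emph{wall} if $w_t\ne0$. Consecutive walls have opposite signs, and their distance is the length of the \emph{run} of equal values between them. Define
\begin{align}
F_t&=\sum_{k=1}^{\ell-Y}\ind{x_t=-x_{t+1}=x_{t+k+1}}+\ind{x_t=x_{t+\ell/2}=x_{t+\ell+Y-1}},\\
G_t&=\sum_{j=1}^3\ \sum_{|k|<3Y,\ k\notin\Lambda_j}(-1)^jw_tw_{t+j\ell+k},\\
W_t&=\sum_{u\ne v}\ \sum_{j\ge1}(-1)^j\varphi_{uv}(j)\,w_tw_{t+j\ell+y_v-y_u},\\
H_t&=B(1+2\ell V^2)\big[(4\ell+1)(\ell+1)F_t+G_t\big]+W_t.
\label{eq:H}
\end{align}
For signs we have $\ind{x=x'=x''}=(1+xx'+x'x''+xx'')/4$. So only constants and pair products occur in $H_t$, and
\begin{equation}
\overline H=\sum_{k\in\mathbb Z}K_k\,\overline{x_tx_{t+k}}
\label{eq:K}
\end{equation}
for an even summable sequence $K_k$. The part of $K_k$ that comes from $F$ and $G$ is rational, finitely supported, and depends only on $\mathcal G$ and $B$.

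\begin{lemma}\label{lem:spin}
Assume Eq.~(\ref{eq:pot}).
(i) The square wave whose runs all have length $\ell$ has $\overline H=0$.
(ii) If some closed path has negative mean energy, then some pattern has $\overline H<0$.
(iii) If every finite path has $E\ge-B$, then every pattern has $\overline H\ge0$.
\end{lemma}

\begin{proof}
Call a run admissible if its length lies strictly between $\ell-Y$ and $\ell+Y$. If the run following a wall $t$ is too short then $F_t\ge1$, and if it is too long then $F_{t+1}\ge1$. If all runs are admissible, then $F\equiv0$. This is clear for the sum in $F_t$. For the last term, note that equal values at distance at most $\ell-Y$ lie in the same run, so that this term would require a run of length at least $\ell+Y$.

Suppose that the four runs following a wall $t$ are admissible, and let $t^{(j)}$ be the $j$th wall after $t$. Then $|t^{(j)}-t-j\ell|<jY$ for $j\le4$. For $j\le3$ the wall $t^{(j)}$ is thus the only one within distance $3Y$ of $t+j\ell$, and $w_tw_{t^{(j)}}=(-1)^j$. Hence
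\begin{equation}
G_t=\#\{j\le3:\ t^{(j)}-t-j\ell\notin\Lambda_j\}.
\label{eq:count}
\end{equation}

Next suppose that consecutive walls lie at
\begin{equation}
t_i=\text{const}+i\ell+y_{v_i},
\label{eq:code}
\end{equation}
where $v_0,v_1,\dots$ is a path. The distance $t_k-t_i$ equals $j\ell+y_v-y_u$ with $u\ne v$ only if $j=k-i$ and $(u,v)=(v_i,v_k)$. This pair of walls therefore contributes exactly $\varphi_{v_iv_k}(k-i)$ to $\sum_tW_t$. Walls with constant spacing $\ell$ contribute nothing. This proves (i). It also proves (ii), since Eq.~(\ref{eq:code}) turns a closed path into a pattern with $F\equiv G\equiv0$ and with $\ell\,\overline W$ equal to the mean energy.

To prove (iii), call a wall $t$ \emph{regular} if $F$ vanishes on $[t,t+4\ell]$ and $G_t=0$. Let $\rho$ be the density of the remaining, irregular, walls. If $F$ vanishes on $[t,t+4\ell]$ for a wall $t$, then the next four runs are admissible and Eq.~(\ref{eq:count}) applies. The times $t$ for which $F$ does not vanish on this interval have density at most $(4\ell+1)\overline F$. Moreover, $|G_t|\le\ell$ always, and $G_t=0$ unless $t$ is a wall. It follows that
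\begin{equation}
(4\ell+1)(\ell+1)\overline F+\overline G\ge\rho.
\label{eq:rho}
\end{equation}

Consider a group of consecutive walls $t_0<\dots<t_m$, all regular except possibly the last, and put $k_i=t_{i+1}-t_i-\ell$. By Eq.~(\ref{eq:count}), the sum of any $j\le3$ consecutive $k_i$ lies in $\Lambda_j$. By Eq.~(\ref{eq:disjoint}), either all $k_i$ vanish or none does. In the second case $k_i=y_{v_i}-y_{u_i}$ for a unique edge $u_i\to v_i$.

We claim that these edges form a path in their given order or in the reverse order. Since $k_i+k_{i+1}=y_v-y_u$ for some $u,v$, the multisets $\{v_i,v_{i+1},u\}$ and $\{u_i,u_{i+1},v\}$ coincide. The graph has no loops, so either $v_i=u_{i+1}$ (a forward step) or $v_{i+1}=u_i$ (a backward step). In the same way, for three consecutive edges the three heads and the three tails have at least two elements in common, counted with multiplicity. If one of the two steps were forward and the other backward, the phases of the tails would be $(0,1,0)$ or $(1,0,1)$, up to a common shift. The phases of the heads would be $(1,2,1)$ or $(2,1,2)$, respectively, leaving at most one common element. So all steps have the same direction, as claimed.

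The group is therefore equally spaced, or of the form (\ref{eq:code}), or a mirror image of that form. Reflection preserves distances and products of signs. Hence the pairs within the group contribute to $\sum_tW_t$ either zero or the energy of a path, and in both cases at least $-B$.

Now cut the time axis just after every irregular wall. Each cut severs terms of $W$ of total modulus at most $\sum_{u,v,j}(j\ell+Y)|\varphi_{uv}(j)|\le2\ell V^2B$. Therefore
\[
\overline W\ge-B(1+2\ell V^2)\rho.
\]
If $\rho=0$, the same bound follows by cutting after every $m$th wall and letting $m\to\infty$ (without walls, $W\equiv0$). Together with Eqs.~(\ref{eq:H}) and (\ref{eq:rho}) this gives $\overline H\ge0$.
\end{proof}

The second step supplies unbounded storage. It rests on the following observation. If three marked sites are separated by the distances $g$ and $g'$, then for $0<\lambda<1$ the quantity
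\begin{equation}
(\lambda^g-\lambda^{g'})^2=\lambda^{2g}+\lambda^{2g'}-2\lambda^{g+g'}
\label{eq:square}
\end{equation}
is a sum of exponential \emph{pair} interactions. It vanishes exactly when $g=g'$, however large the distances are.

\begin{lemma}\label{lem:machine}
Let $\mathcal A\subset\{0,1,2,\dots\}$ be recursively enumerable. There are a finite directed graph, a number $\lambda=1/\beta$ with integer $\beta\ge2$, and potentials
\begin{equation}
\varphi_{uv}(j)=\sum_{p=1}^3c_{uvp}(s)\,\lambda^{pj},
\label{eq:expo}
\end{equation}
with the following properties. The $c_{uvp}$ are integer polynomials of degree at most two, and Eq.~(\ref{eq:pot}) holds with $B=2$ for all $s\in[0,1]$. If $s=\lambda^\nu$ with $\nu\in\mathcal A$, then some closed path has negative mean energy. If $s=\lambda^\nu$ with a nonnegative integer $\nu\notin\mathcal A$, then every finite path has $E\ge-2$.
\end{lemma}

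\begin{proof}
\emph{The machine.} A counter machine has finitely many states and finitely many nonnegative integer counters. Its state and the list of counters that are zero, together called the \emph{instruction}, determine the next state and an increment $-1$, $0$ or $1$ of each counter. By Minsky's theorem \cite{minsky}, some such machine, started with $\nu$ in the first counter and zero in the others, reaches its final state if and only if $\nu\in\mathcal A$. We may assume that the initial state is not final.

We add a clock counter, which increases by one at each step from a nonfinal state. In the final state, each step decreases all nonzero counters by one. Once all are zero, a \emph{loading step} adds $\nu$ to the first counter and returns to the initial state.

If $\nu\in\mathcal A$, the modified machine has a periodic run. If $\nu\notin\mathcal A$, then every run whose counters stay below $N$ has at most $3N$ configurations, wherever it starts. Indeed, it has at most $N$ nonfinal configurations, followed by at most $N$ final ones, followed by at most $N$ configurations of the genuine computation, which never becomes final. Let $d$ be the number of counters, including the clock, and put
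\[
D=4(3d+4),\qquad \lambda=\frac1{36D}.
\]

\emph{The graph.} A path is divided into \emph{rounds}, each describing one configuration. Round $i$ occupies the sites $b_{i-1}<t\le b_i$, has length $N_i=b_i-b_{i-1}\ge2$, and ends with the boundary site $b_i$. For each counter $k$, exactly one interior site $p_{ik}$ of the round carries the marker $k$. Different markers may share a site. The value of the counter is $p_{ik}-b_{i-1}-1$ for even $i$, and $b_i-p_{ik}-1$ for odd $i$.

A vertex records $i$ modulo $4$, the instruction of the round, the markers at the current site, and the markers already placed in the round. It also records whether the site is the first interior site, the last interior site, or the boundary. We allow only vertices and edges that keep these records consistent and obey three rules. Each marker is placed once before the boundary is reached. A counter is listed as zero exactly when its marker is at the first interior site ($i$ even) or the last interior site ($i$ odd). The state of the next round is the one prescribed by the current instruction. This graph does not depend on $\nu$.

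\emph{The potentials.} Let $\delta$ be the increment of counter $k$ prescribed in round $i$, and let $\alpha_{ik},\alpha'_{ik}\ge0$ be the positive and negative parts of $(-1)^{i+1}\delta$. Put $g_{ik}=b_i-p_{ik}$, $g'_{ik}=p_{i+1,k}-b_i$, and
\begin{equation}
\Pi_i=(\lambda^{N_i}-\lambda^{N_{i+1}})^2+\sum_{k=1}^d\big(\lambda^{g_{ik}+\alpha_{ik}}-\lambda^{g'_{ik}+\alpha'_{ik}}\big)^2.
\end{equation}
When $N_i=N_{i+1}$, the actual change of counter $k$ is $(-1)^{i+1}(g'_{ik}-g_{ik})$. So $\Pi_i=0$ exactly when the two rounds have equal length and describe consecutive configurations of the machine. Otherwise one of the squares contains two different integer exponents, of which at least one is at most $N_i$. Thus
\begin{equation}
\Pi_i\ne0\quad\Longrightarrow\quad\Pi_i\ge(1-\lambda)^2\lambda^{2N_i}\ge\tfrac14\lambda^{2N_i}.
\label{eq:penalty}
\end{equation}

Expand $\Pi_i-2D\lambda^{3N_i}$ as in Eq.~(\ref{eq:square}). This gives $3d+4$ terms of the form $c\lambda^{pj}$, where $p\in\{1,2,3\}$ and $j$ is the distance between two boundary or marker sites. The coefficient $c$ is determined by the vertex at the earlier site. It involves $\nu$ only in the loading step, through $\lambda^\nu$ or $\lambda^{2\nu}$, which we write as $s$ and $s^2$. The later site is specified by its role (boundary, or marker $k$) and by its round.

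We define $\varphi_{uv}(j)$ as the sum of those terms for which $u$ can be the earlier site and $v$ has the required role and the required round number \emph{modulo 4}. The two sites of a term always differ in the round number modulo $4$, or else one is a boundary and the other is not. Hence $\varphi_{uu}\equiv0$. For $s\in[0,1]$ each term has modulus at most $2\lambda^j$, because $2D\lambda^2\le1$. Therefore $\sum_jj|\varphi_{uv}(j)|\le2D\lambda<1$, and Eqs.~(\ref{eq:pot}) and (\ref{eq:expo}) hold.

\emph{The energy of a path.} Call round $i$ complete if both $b_{i-1}$ and $b_i$ belong to the path. Besides the intended terms, $E$ contains spurious ones, in which the later site is postponed by $4\mu$ rounds, $\mu\ge1$. If the earlier site of a spurious term is in round $i$, then rounds $i+1$, $i+2$, $i+3$ are complete, and
\[
j\ge N_{i+1}+N_{i+2}+N_{i+3}+\mu-1.
\]
We sum the bound $2\lambda^j$ over $\mu$, over the $3d+4$ kinds of terms and over $i$. Using $\lambda^{N+N'+N''}\le(\lambda^{3N}+\lambda^{3N'}+\lambda^{3N''})/3$, we find that the spurious terms have total modulus at most $D\sum_i\lambda^{3N_i}$, the sum being over complete rounds.

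If $\nu\in\mathcal A$, write the periodic run of the machine four times, in rounds of a common sufficiently large length $N$. This is a closed path with all $\Pi_i=0$. Its energy per round is at most $-2D\lambda^{3N}+D\lambda^{3N}<0$.

Now let $\nu\notin\mathcal A$ and take any finite path. At most two of the $\Pi_i$ are only partly present, one at each end. Their negative terms sum to at least $-4(d+1)\lambda\ge-1$. Hence
\begin{equation}
E\ge{\sum_i}'\,\Pi_i-3D\sum_i\lambda^{3N_i}-1,
\label{eq:lower}
\end{equation}
where the primed sum is over consecutive pairs of complete rounds. Split the complete rounds into stretches by cutting wherever $\Pi_i\ne0$. The rounds of a stretch have a common length $N$ and describe a run with counters below $N$, so there are at most $3N$ of them. Their share of the subtracted sum in Eq.~(\ref{eq:lower}) is at most
\[
9DN\lambda^{3N}\le9D\lambda\cdot\lambda^{2N}=\tfrac14\lambda^{2N},
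\]
since $N\lambda^{N-1}\le1$. By Eq.~(\ref{eq:penalty}), the penalty $\Pi_i$ at the end of the stretch compensates for this. Only the last stretch lacks such a penalty, and so $E\ge-2$.
\end{proof}

Combining the three lemmas, we obtain the main result.

\begin{theorem}\label{th:main}
Let $\mathcal A\subset\{0,1,2,\dots\}$ be recursively enumerable and let $0<\varepsilon<1$. There are integers $\beta,\ell\ge2$ and integer polynomials $P(s,c)$ and $Q(c)$, positive for $s\in[0,1]$, $c\in[-1,1]$ and with $P$ at most quadratic in $s$, such that the noise spectra
\begin{equation}
S_s(\omega)=\frac{Q(\cos\omega)}{P(s,\cos\omega)},\qquad 0\le s\le1,
\label{eq:family}
\end{equation}
satisfy $|1/S_s-1|\le\varepsilon$ and have the following property. For $s=\beta^{-\nu}$, $\nu=0,1,2,\dots$, the channel (\ref{eq:channel}) has
\begin{equation}
\bar\capa>\tfrac12\ \text{ if }\nu\in\mathcal A,\qquad
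\bar\capa=\tfrac12\ \text{ if }\nu\notin\mathcal A,
\label{eq:main}
\end{equation}
and the square wave of period $2\ell$ is optimal exactly when $\nu\notin\mathcal A$.

In particular, there is a fixed family (\ref{eq:family}) for which no algorithm can decide, given a rational $s$, whether $\bar\capa>1/2$, or whether that square wave is optimal.
\end{theorem}

\begin{proof}
Insert the graph and the potentials of Lemma~\ref{lem:machine}, with $B=2$, into Eq.~(\ref{eq:H}). Since
\[
4\,\overline{w_tw_{t+k}}=2\,\overline{x_tx_{t+k}}-\overline{x_tx_{t+k-1}}-\overline{x_tx_{t+k+1}},
\]
summing the geometric series gives, with $z=e^{i\omega}$,
\begin{equation}
\hat K_s(\omega)\equiv\sum_kK_kz^k=T(\omega)-\frac{1-\cos\omega}{2}\,
\mathrm{Re}\sum_{u\ne v}\sum_{p=1}^3c_{uvp}(s)\,\frac{\lambda^pz^{\ell+y_v-y_u}}{1+\lambda^pz^\ell}.
\end{equation}
Here $T$ comes from $F$ and $G$. It is a cosine polynomial with rational coefficients and does not depend on $s$.

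The function $\hat K_s(\omega)$ is bounded uniformly in $\omega$ and $s\in[0,1]$. Choose a rational $\epsilon_0>0$ with $\epsilon_0|\hat K_s|\le\varepsilon$, and put $1/S_s=1-\epsilon_0\hat K_s$. This has the form (\ref{eq:family}), with $Q$ proportional to $\prod_{p=1}^3|1+\lambda^pz^\ell|^2$. By Eq.~(\ref{eq:K}), every pattern satisfies
\begin{equation}
\sum_kJ_k\,\overline{x_tx_{t+k}}=1-\epsilon_0\overline H.
\label{eq:link}
\end{equation}
By Lemmas~\ref{lem:spin} and \ref{lem:machine}, the square wave gives the value $1$, and some pattern gives more exactly when $\nu\in\mathcal A$. Lemma~\ref{lem:capa} now yields Eq.~(\ref{eq:main}). For the last assertion, take for $\mathcal A$ the halting set.
\end{proof}

We turn to the consequences of Theorem~\ref{th:main}, with $\mathcal A$ the halting set. First, the capacity has no closed form, in the following precise sense. Consider finite expressions built from real constants, arithmetic operations, $\exp$, $\ln$, analytic functions restricted to compact boxes, inequalities, and suprema or infima over finitely many real variables. Every subset of the real line defined by such expressions is a finite union of points and intervals. This is the o-minimality of the structure $\mathbb R_{\rm an,exp}$ \cite{vdd}. But the set $\{s:\bar\capa>1/2\}$ contains infinitely many of the points $\beta^{-\nu}$ and omits infinitely many others. Hence no such expression equals $\bar\capa$ on the family (\ref{eq:family}). This excludes, for instance, any formula based on eigenvalues, semidefinite programs or entropies of fixed finite size.

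Second, the patterns that improve on the square wave can be extremely long. The value of any given pattern in Eq.~(\ref{eq:link}) is a rational number that can be computed by summing geometric series. If the shortest period of an improving pattern were bounded, for $\nu\in\mathcal A$, by a computable function of $\nu$, then exhaustive search would decide $\mathcal A$. So there is no such bound, although $|J_k|$ obeys one exponential bound throughout the family.

Third, the theorem cannot be strengthened to exclude approximation, because Eq.~(\ref{eq:approx}) computes $\bar\capa$ to any prescribed accuracy. The infinite range of $J_k$ is also essential. For autoregressive noise of order $r$ we have $J_k=0$ for $|k|>r$, which is the situation of \cite{soriaga}. The problem is then decidable, and Lemma~\ref{lem:spin} gives its exact complexity.

\begin{theorem}\label{th:finite}
Given $r$ and rational numbers $J_0,\dots,J_r$, written in binary, such that $1/S=J_0+2\sum_{k=1}^rJ_k\cos k\omega$ is positive, it is PSPACE-complete to decide whether $\bar\capa>1/2$.
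\end{theorem}

\begin{proof}
Take the words of $r$ signs as vertices, and give the transition from $x_1\dots x_r$ to $x_2\dots x_{r+1}$ the weight $J_0+2\sum_{k=1}^rJ_kx_{r+1}x_{r+1-k}$. Then $\gamma$ is the largest mean weight of a cycle, and it is attained by a cycle of length at most $2^r$ \cite{soriaga}. Such a cycle can be guessed and evaluated one step at a time in polynomial space. Nondeterministic polynomial space equals PSPACE \cite{savitch}, so the problem lies in PSPACE.

For hardness, take a deterministic polynomial-space machine and an input. Let $f$ act on strings of polynomial length $q$, consisting of a configuration and a step counter large enough for the whole computation. On an accepting configuration, $f$ returns the initial configuration with counter zero. Otherwise it performs one step (leaving halted or malformed configurations unchanged) and increases the counter, and it fails if the counter overflows. If the input is accepted, $f$ has a periodic orbit without failure. If not, every orbit is reset at most once and fails within $2^{q+1}$ steps.

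The map $f$ has a Boolean circuit of polynomial size $N$, with fan-in at most two and with distinct input and output nodes. A vertex of $\mathcal G$ is a node of this circuit together with values of its inputs and of its output that agree with its truth table. Vertices that signal failure are omitted. Edges lead from each node to the next, in a fixed cyclic order, so that each passage through the nodes describes one evaluation of $f$.

Every wire joins two different nodes at a fixed distance along the path. This includes wires from the outputs of one evaluation to the inputs of the next. We assign the energy $L=(2^{q+1}+3)N$ to each wire whose two ends disagree, and the energy $-1$ to each pair of consecutive sites. These are pair potentials with $\varphi_{uu}\equiv0$.

If the input is accepted, there is a closed path of mean energy $-1$. If not, any $L$ consecutive sites contain a disagreeing wire, so that a path of $m$ sites has $E\ge L\lfloor m/L\rfloor-m\ge-L$. We apply Lemma~\ref{lem:spin} with the least integer $B\ge L$ satisfying Eq.~(\ref{eq:pot}), and put $1/S=1-\hat K/(2\sum_k|K_k|)$. As in Eq.~(\ref{eq:link}), $\bar\capa>1/2$ exactly when the input is accepted. The numbers $V$, $Y$, $\ell$ and the range of $K_k$ are polynomial in $N$, and the coefficients have polynomially many digits. The reduction therefore takes polynomial time.
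\end{proof}

Theorem~\ref{th:finite} also bears on the old problem of describing the correlations of stationary two-valued signals \cite{mcmillan}, whose version without stationarity is NP-complete \cite{pitowsky}. The vectors $(\aver{x_0x_1},\dots,\aver{x_0x_r})$ of stationary sequences of signs form a compact convex subset of $[-1,1]^r$. This set contains $\pm\frac12$ times the $k$th unit vector. To see this, concatenate independent blocks, each made of $k$ independent fair signs followed by their copy or their negative, and shift at random. The set thus contains the ball of radius $1/(2r)$ about the origin.

For a convex body with known inner and outer balls, a membership oracle suffices to maximize a linear function to accuracy $\delta$ in time polynomial in the input size and in $\ln(1/\delta)$ \cite[Sec.~4.3]{gls}. The maximum of $J_0+2\sum_kJ_k\aver{x_0x_k}$ is $\gamma$. By the cycle formula, $\gamma>1$ implies that $\gamma-1$ is at least $2^{-r}$ divided by the common denominator of the $J_k$. It follows that deciding whether given rational numbers are the first $r$ correlations of a stationary sequence of signs is PSPACE-hard under polynomial-time Turing reductions.

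We now apply Theorem~\ref{th:main} to the McCulloch-Pitts neuron. In \cite{kl} the memory of this model resides in the noise. Here we place it in a linear filter that precedes the threshold,
\begin{equation}
R_i=\ind{(h*\Theta)_i+X_i>a},\qquad (h*\Theta)_i=\sum_{k=0}^{i-1}h_k\Theta_{i-k}.
\label{eq:mp}
\end{equation}
The $X_i$ are now independent centered Gaussian variables with variance $\sigma^2>0$ and density $\phi$, and $\hat h(z)=\sum_kh_kz^k$ is a rational function without poles in $|z|\le1$. Let
\[
P_1=\Pr\{X_i>a\},\qquad \eta=\frac{\phi(a)^2}{P_1(1-P_1)},
\]
so that $\eta$ is the Fisher information of the unfiltered neuron. Define $\mathbf J$, $\Gamma_m$ and $\gamma$ as before, with $|\hat h(e^{i\omega})|^2$ in place of $1/S$. Then $\mathbf x^\T\mathbf J\mathbf x=\|h*\mathbf x\|^2$, and the capacity (\ref{eq:capa}) of the neuron is
\begin{equation}
\bar\capa=\eta\gamma/2.
\label{eq:mpcapa}
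\end{equation}

To verify this, note that $(h*\Theta)_i=O(\Delta)$ uniformly and that the responses are independent given the stimulus. Comparison with the unstimulated neuron gives
\[
I(\bm\Theta;\mathbf R)\le\big[\eta/2+O(\Delta)\big]\aver{\|h*\bm\Theta\|^2}\le\big[\eta/2+O(\Delta)\big]\Delta^2\Gamma_n.
\]
For the lower bound we use the block stimulus of Lemma~\ref{lem:capa}, and Eq.~(\ref{eq:pinsker}) with $Z=\sum_iy_i(R_i-P_1)$ for a finitely supported $\mathbf y$. Now $\aver{\xi_bZ}=\Delta\phi(a)\,\mathbf y^\T(h*\mathbf x)+O(\Delta^2)$ and $\aver{Z^2}=P_1(1-P_1)\|\mathbf y\|^2+O(\Delta)$. Taking the limits in the same order as before, with $\mathbf y$ approaching $h*\mathbf x$, proves Eq.~(\ref{eq:mpcapa}).

By the Fej\'er-Riesz factorization, each function $1/S_s$ of Theorem~\ref{th:main} equals $|\hat h|^2$ for a stable filter whose order is bounded independently of $s$. For rational $s$ its coefficients are real algebraic numbers computable from $s$. Thus, for every threshold $a$ and every noise level $\sigma$, it is undecidable whether a given filter of this kind raises the capacity of the neuron (\ref{eq:mp}) above the unfiltered value $\eta/2$.

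The same statement can be read without reference to information. By Eq.~(\ref{eq:approx}), $\sqrt\gamma$ is the supremum of the root-mean-square output of the filter over inputs of amplitude at most one. It is therefore undecidable whether this gain of a stable scalar discrete-time system with algebraic coefficients exceeds one. The standard table of gains of continuous-time systems lists only an upper bound for the corresponding entry \cite[Table~2.2]{doyle}.

We close with a comment on efficient coding. Our examples are finely tuned and of very large order. They say nothing about particular low-order models, such as the threshold neuron with first-order autoregressive noise, or about the capacity at a fixed positive amplitude. What they show is that exact knowledge of the Fisher matrix does not, in general, allow one to verify that a stimulus is optimal, even when the memory is linear, weak and exponentially fading.

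Approximate efficiency is much easier to achieve. The stimulus $\sgn\cos(\omega t+\psi)$ with uniformly random $\psi$ carries at least the fraction $8/\pi^2$ of its power at the frequencies $\pm\omega$, so that
\[
\frac8{\pi^2}\max_\omega\frac1{S(\omega)}\le\gamma\le\max_\omega\frac1{S(\omega)}.
\]
For the channel (\ref{eq:channel}), slow sign modulation of a clipped sinusoid at the quietest frequency therefore always reaches about $81\,\%$ or more of the small-amplitude capacity. For systems with memory, the efficient coding hypothesis is better stated with a tolerance than as a claim of exact optimality.

\end{document}
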